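# The Γ-Limit of Unrolled Networks for Regularization Parameter-Maps without Injectivity or Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kofler et al. learn spatially varying total variation (TV) weights with a neural network followed by $T$ unrolled primal-dual iterations. They show that the training functional Γ-converges as $T\to\infty$ if the forward operator is injective and the fidelity is smooth and strongly convex. We prove Γ-convergence without these hypotheses for all networks built from standard layers, with no uniqueness, non-degeneracy or genericity condition. The result covers PDHG and PD3O, arbitrarily undersampled MRI, and low-dose CT. The limit is explicit, and in general it is neither the pointwise limit nor the bilevel functional. The key step shows that a small change of the weights makes the iterates follow a projected gradient flow on the set of reconstructions, uniformly over all large iteration counts. We also give conditions under which the limit is the bilevel functional. These apply to general convex fidelities and to isotropic TV as well.

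## 1 Introduction

In many imaging problems one observes $z=Ax_{\rm true}+e$, with a linear operator $A:\mathbb R^n\to\mathbb R^m$ and noise $e$, and estimates $x_{\rm true}$ by minimizing
$$J_\Lambda(x)=d(Ax)+g(x)+\sum_{j=1}^N\Lambda_j|(\nabla x)_j|.\tag{1}$$
Here $d=d(\cdot,z)$ is the fidelity and $g$ encodes constraints such as non-negativity. The last term is the total variation, weighted by a regularization parameter-map $\Lambda\in(0,\infty)^N$.

Kofler et al. [1] predict this map from an initial reconstruction $x_0$ by a neural network, $\Lambda_\Theta=\mathrm{NET}_\Theta(x_0)$ with $\Theta\in\mathbb R^\ell$. They pass it to $T$ iterations of PDHG [2] or PD3O [3], whose output we denote by $S^T(\Lambda)$. Given $M$ training pairs, we use bold symbols for $M$-tuples, such as $\mathbf\Lambda_\Theta=(\mathrm{NET}_\Theta(x_0^i))_{i=1}^M$. With a loss $l$ and a penalty $r$, training minimizes
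$$\mathcal L^T(\Theta)=\bar l\big(\mathbf S^T(\mathbf\Lambda_\Theta)\big)+r(\Theta),\qquad \bar l(\mathbf x)=\frac1M\sum_{i=1}^M l(x^i,x^i_{\rm true}).\tag{2}$$
Let $S^*(\Lambda)=\operatorname{argmin}J_\Lambda$. The exact counterpart of (2) is the optimistic bilevel functional
$$\mathcal L^*(\Theta)=\min_{\mathbf x\in\mathbf S^*(\mathbf\Lambda_\Theta)}\bar l(\mathbf x)+r(\Theta).\tag{3}$$

The main theorem of Kofler et al. [1, Theorem 7] states that $\mathcal L^T$ Γ-converges to $\mathcal L^*$. It concerns PDHG with anisotropic TV and $g=0$. It requires an injective $A$ and a smooth, strongly convex $d$, so that $S^*$ is single-valued and Lipschitz. The authors suggest that injectivity may be removable [1, Remark 5], and they leave their CT model open [1, Sections 5.5 and 6].

Uniqueness is also central in the general theory of unrolling [4, 5]. Liu et al. [5] show by example that plain unrolling can miss the bilevel solution when uniqueness fails. Their remedy mixes gradients of the training loss into the solver, which here would require the ground truth at reconstruction time. Arbel and Mairal [6] replace the solution set by a selection. Bolte et al. [7] study lower levels with isolated critical points, also with a trainable initialization. None of these works determines the limit of (2) when $S^*$ is set-valued and discontinuous.

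We determine this limit. For anisotropic TV, our main estimate (Proposition 8) is
$$S^T(\Lambda+h)=\Phi\big(\tau T\,c(h)\big)+o(1)\qquad\text{as }T\to\infty,\ h\to0,\tag{4}$$
with no relation imposed between $T$ and $h$. Here $\tau$ is the primal step size, $c$ is a linear map, and $\Phi$ is the time-one map of a projected flow on $S^*(\Lambda)$. Our main result, Theorem 10, has three parts.

- For anisotropic TV and networks built from standard layers, $\mathcal L^T$ Γ-converges on all of $\mathbb R^\ell$ to an explicit functional $\mathcal L^\infty$. Neither injectivity nor strong convexity is needed.
- The Γ-limit equals $\mathcal L^*$ wherever the network can steer the iterates in every direction of non-uniqueness. This contains [1, Theorem 7].
- For the usual strictly convex fidelities, this condition holds at every admissible $\Theta$ once almost any fixed offsets are added to the maps.

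Section 2 fixes the models and Section 3 the network. Section 4 contains the analysis. Section 5 treats MRI and CT and gives counterexamples to simpler statements. Section 6 lists limitations.

## 2 Variational Regularization Models with Non-Unique Solutions

### 2.1 Weighted Total Variation

We write $|\cdot|$ for Euclidean norms and the induced operator norms. In (1), $\nabla$ may be any linear map whose output is split into blocks $(\nabla x)_j$. The model is *anisotropic* if all blocks are scalars, as in [1]. Larger blocks give isotropic TV. Complex images are treated as pairs of real ones. A function is *separable* if it is a sum of functions of single coordinates.

### 2.2 Notation for the Tilted Problems

Put $Bx=(Ax,\nabla x,x)$ and $\Psi_\Lambda(p,q,a)=d(p)+\sum_j\Lambda_j|q_j|+g(a)$, so that $J_\Lambda=\Psi_\Lambda\circ B$. For a tilt $t\in\mathbb R^n$, the primal and dual solution sets are
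$$S(\Lambda,t)=\operatorname*{argmin}_x\ J_\Lambda(x)-\langle t,x\rangle,$$
$$U(\Lambda,t)=\operatorname*{argmin}_{u=(p,q,a)}\big\{d^*(p)+g^*(a):\ B^\top u=t,\ |q_j|\le\Lambda_j\text{ for all }j\big\}.$$
Under Assumption 1(i) below, Fenchel duality [8, Section 31] applies. If $S(\Lambda,t)$ is nonempty, so is $U(\Lambda,t)$, and their product is exactly the solution set of
$$B^\top u=t,\qquad u\in\partial\Psi_\Lambda(Bx).\tag{5}$$

### 2.3 Related Literature on Perturbed Primal-Dual Methods

Approximating nonexpansive iterations by a flow on bounded intervals of rescaled time is classical [9]. Estimate (4) has no such time restriction. For linear programs, Liu and Lu [10] split the motion of PDHG into a rotation and a steady drift, and a drift of this kind underlies (4). Lemma 7 adapts the exchange arguments behind the proximity theorems of [11, 12]. Linear convergence of PDHG on a fixed piecewise linear-quadratic problem, which enters Proposition 8, is known; see [13].

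## 3 Unrolled Network Structure

### 3.1 The Iterative Scheme

We write $J_\Lambda=f_\Lambda\circ K+\varphi+g$ in one of two ways.

- **PDHG:** $Kx=(Ax,\nabla x)$, $f_\Lambda(p,q)=d(p)+\sum_j\Lambda_j|q_j|$ and $\varphi=0$.
- **PD3O:** $K=\nabla$, $f_\Lambda(q)=\sum_j\Lambda_j|q_j|$ and $\varphi=d\circ A$, where $d$ is finite and differentiable.

Let $\varphi'$ be the gradient of $\varphi$. Starting from $x_0^{\rm e}=x_0$ and $y_0=0$, both algorithms compute
$$\begin{aligned}y_{k+1}&=\operatorname{prox}_{\sigma f_\Lambda^*}(y_k+\sigma Kx_k^{\rm e}),\\ x_{k+1}&=\operatorname{prox}_{\tau g}\big(x_k-\tau\varphi'(x_k)-\tau K^\top y_{k+1}\big),\\ x^{\rm e}_{k+1}&=2x_{k+1}-x_k+\tau\varphi'(x_k)-\tau\varphi'(x_{k+1}),\end{aligned}$$
and $S^T(\Lambda)=x_T$. For a state $v=(w,y)$, define $\pi(v)=x$ and $F_\Lambda(v)=(w^+,y^+)$ by
$$x=\operatorname{prox}_{\tau g}(w-\tau K^\top y),\quad w^+=x-\tau\varphi'(x),\quad y^+=\operatorname{prox}_{\sigma f_\Lambda^*}\big(y+\sigma K(x+w^+-w)\big).\tag{6}$$
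The states $v_k(\Lambda)=(x_{k-1}-\tau\varphi'(x_{k-1}),y_k)$, $k\ge1$, satisfy $v_{k+1}=F_\Lambda(v_k)$ and $x_k=\pi(v_k)$. The map $\pi$ is Lipschitz.

For $u=(p,q,a)$, put $y(u)=(p,q)$ and $V(x,u)=(x,y(u))$ in the case of PDHG. Put $y(u)=q$ and $V(x,u)=(x-\tau A^\top p,y(u))$ in the case of PD3O. The map $V$ is linear, and every solution of (5) satisfies
$$V(x,u)=(x-\tau\varphi'(x),y(u)),\quad t-\varphi'(x)-K^\top y(u)\in\partial g(x),\quad Kx\in\partial f_\Lambda^*(y(u)).\tag{7}$$

### 3.2 The Class of Networks

*Definable* means definable in one fixed o-minimal expansion of the real field [14]. By [15], this can be taken to include everything built from semialgebraic operations and the exponential. Examples are U-Nets with ReLU, leaky ReLU, max-pooling, sigmoid and softplus layers, as well as weight decay and box constraints on $\Theta$.

We use three facts from [14]. Compositions and partial infima of definable functions are definable. A bounded definable function on $(0,\infty)$ has a limit at infinity. For every $k$, the domain of a definable map splits into finitely many $C^k$ submanifolds on which the map is $C^k$.

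## 4 Consistency Analysis without Injectivity and Strong Convexity

The following conditions are imposed for each training pair. The first assumption holds throughout.

**Assumption 1.**

1. The functions $d$ and $g$ are proper, convex and lower semicontinuous. Some $\hat x\in\operatorname{dom}g$ satisfies $A\hat x\in\operatorname{int}\operatorname{dom}d$, and $J_\Lambda$ is coercive for all $\Lambda\in(0,\infty)^N$.
2. The gradient $\varphi'$ is $\beta$-Lipschitz, with $0<\tau\beta<2$ and $0<\tau\sigma|K|^2<1$.
3. The loss $l$ is continuous, $r$ is proper and lower semicontinuous, and $\Theta\mapsto\mathbf\Lambda_\Theta\in(0,\infty)^{NM}$ is continuous.

We refer to these items as (i)–(iii).

**Assumption 2.** The model is anisotropic and $g$ is separable. The fidelity $d$ is either separable, or finite, differentiable and strictly convex.

**Remark 3.** The setting of [1, Theorem 7] satisfies both assumptions. Coercivity is no obstacle to dropping injectivity there. If $g=0$ and $d$ is strongly convex, then $J_\Lambda$ is coercive on $W=(\ker A\cap\ker\nabla)^\perp$ and constant along $W^\perp$, and the iterates stay in $x_0+W$. We may therefore pose (1) on $x_0+W$, for any $A$.

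We measure states in the Hilbert norm
$$\|v\|^2=\langle Hv,v\rangle=\tfrac1\tau|w-\tau K^\top y|^2+\tfrac1\sigma|y|^2-\tau|K^\top y|^2,\qquad H=\begin{pmatrix}I/\tau&-K^\top\\-K&I/\sigma\end{pmatrix}.$$
Until Section 4.3 we fix one training pair and one map $\Lambda$, and write $S=S(\Lambda,0)$ and $U=U(\Lambda,0)$. Constants $C$ may depend on these data, but not on $h$, $t$ or any iteration count.

### 4.1 Basic Properties of the Iterates

Part (i) of the next lemma is due to Yan [3]. We include a proof in our variables.

**Lemma 4.**

(i) With $\gamma=1-\tau\beta/2$ and $F=F_\Lambda$,
$$\|Fv-Fv'\|^2+\gamma\|(v-Fv)-(v'-Fv')\|^2\le\|v-v'\|^2.$$

(ii) $\|F_{\Lambda+h}v-F_\Lambda v\|\le C|h|$ and $\|v_k(\Lambda+h)-v_k(\Lambda)\|\le Ck|h|$.

(iii) If $x\in S(\Lambda,t)$ and $u\in U(\Lambda,t)$, then
$$F_\Lambda\big(V(x,u)+H^{-1}(t,0)\big)=V(x,u),\tag{8}$$
$$\|F_\Lambda(V(x+\tau t,u))-V(x,u)\|\le C\operatorname{dist}\big(x-\tau t,S(\Lambda,t)\big).\tag{9}$$

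(iv) $\operatorname{Fix}F_\Lambda=V(S\times U)$, and $\pi(V(x,u))=x$ on $S\times U$. The states $v_k(\Lambda)$ converge to a fixed point.

These statements hold for every positive $\Lambda$, with constants independent of $\Lambda$.

*Proof.* (i) Let $\rho=(\rho_w,\rho_y)=v-Fv$. By (6),
$$H\rho\in\big(\partial g(x)+\varphi'(x)+K^\top y^+,\ \partial f_\Lambda^*(y^+)-Kx\big),\qquad Fv=(x,y^+)-(\tau\varphi'(x),0).$$
Write $\Delta$ for differences between the two inputs, and put $\eta=\Delta\rho_w-\tau K^\top\Delta\rho_y$. Subdifferentials are monotone and $\varphi'$ is $1/\beta$-cocoercive. Hence
$$\langle H\Delta\rho,\Delta Fv\rangle\ge\tfrac1\beta|\Delta\varphi'|^2-\langle\eta,\Delta\varphi'\rangle\ge-\tfrac\beta4|\eta|^2\ge-\tfrac{\tau\beta}4\|\Delta\rho\|^2.$$
Expanding $\|\Delta Fv+\Delta\rho\|^2$ gives the claim.

(ii) The map $\Lambda$ enters $F_\Lambda$ and $v_1(\Lambda)$ only through projections onto balls of radii $\Lambda_j$. These are 1-Lipschitz in the radius. The second bound follows from (i) by induction.

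(iii) Both arguments of $F_\Lambda$ have the form $V(x,u)+\rho$ with $\rho_w-\tau K^\top\rho_y=\tau t$. By (7), $\pi$ maps such a point to $x$. Its image under $F_\Lambda$ therefore has the same first component as $V(x,u)$. The second component is
$$\operatorname{prox}_{\sigma f_\Lambda^*}\big(y(u)+\sigma Kx+\rho_y-\sigma K\rho_w\big).$$
The term $\rho_y-\sigma K\rho_w$ equals $0$ in (8) and $-\sigma\tau Kt$ in (9). By (7), $\operatorname{prox}_{\sigma f_\Lambda^*}(y(u)+\sigma Kx')=y(u)$ for every $x'\in S(\Lambda,t)$. Both claims follow, since proximal maps are nonexpansive.

(iv) The inclusion in (i) with $\rho=0$ shows that every fixed point comes from a solution of (5) with $t=0$. The converse and the formula for $\pi$ were shown in (iii). Fixed points exist by coercivity. By (i), $F_\Lambda$ is averaged, so its iterates converge by the Krasnosel'skiĭ–Mann theorem [16, Chapter 5]. ∎

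From now on we write
$$\lim_k v_k(\Lambda)=\bar v=V(\bar x,\bar u),\qquad \bar x\in S,\quad \bar u=(\bar p,\bar q,\bar a)\in U.$$

**Lemma 5.**

(i) For small $|h|+|t|$, the sets $S(\Lambda+h,t)\times U(\Lambda+h,t)$ are nonempty, closed and uniformly bounded. Let $\omega(\varepsilon)$ be the supremum of the distances from their points to $S\times U$, over $|h|+|t|\le\varepsilon$. Then $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

(ii) As $k\to\infty$ and $h\to0$ jointly, $\operatorname{dist}(v_k(\Lambda+h),\operatorname{Fix}F_\Lambda)\to0$. Hence $\operatorname{dist}(S^k(\Lambda+h),S)\to0$.

*Proof.* (i) For small $h$, convexity and coercivity give $J_{\Lambda+h}\ge J_{\Lambda/2}\ge\alpha|\cdot|-C$ with $\alpha>0$. For $|t|\le\alpha/2$, minimizers therefore exist, and comparison with $\hat x$ bounds them uniformly.

Let $(x,u)$ solve (5) for $(\Lambda+h,t)$. Then $q$ is bounded. Since $d$ is bounded near $A\hat x$, all $e$ in a fixed ball around $0$ satisfy
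$$C\ge\Psi_{\Lambda+h}\big(B\hat x+(e,0,0)\big)\ge J_{\Lambda+h}(x)+\langle t,\hat x-x\rangle+\langle p,e\rangle.$$
This bounds $p$, and then $a=t-A^\top p-\nabla^\top q$. Finally, (5) is preserved under limits in $(h,t,x,u)$, so compactness gives $\omega(\varepsilon)\to0$.

(ii) Write $v_k=v_k(\Lambda+h)$. Apply Lemma 4(i) with a fixed point of $F_{\Lambda+h}$. These fixed points are uniformly bounded, so $\|v_k\|\le C$ and $\sum_k\|v_k-v_{k+1}\|^2\le C$. The summands are nonincreasing, whence $\|v_k-F_\Lambda v_k\|\le C(k^{-1/2}+|h|)$. Every accumulation point is thus a fixed point of $F_\Lambda$. ∎

### 4.2 The Drift along the Solution Set

Let $E=\operatorname{span}(S-\bar x)$, with orthogonal projection $P_E$. By (5), every $x\in S$ satisfies
$$|(\nabla x)_j|=\langle\bar q_j/\Lambda_j,(\nabla x)_j\rangle,\qquad (\nabla x)_j=|(\nabla x)_j|\,\bar q_j/\Lambda_j.\tag{10}$$
Define the linear maps $\tilde c(h)=\nabla^\top\big((h_j\bar q_j/\Lambda_j)_j\big)$ and $c(h)=P_E\tilde c(h)$. Then
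$$J_{\Lambda+h}(x)=J_{\Lambda+h}(\bar x)+\langle c(h),x-\bar x\rangle\qquad\text{for }x\in S.\tag{11}$$

Let $N_S$ be the normal cone of $S$. For $c\in E$, consider
$$\dot\xi(s)\in-c-N_S(\xi(s)),\qquad \xi(0)=\bar x.\tag{12}$$
By [17, Théorème 3.1], this inclusion has a unique Lipschitz solution. Its right derivative is everywhere $-t(s)$, where $t(s)$ is the least-norm element of $c+N_S(\xi(s))$. Moreover, $t$ is right-continuous and $|t|$ is nonincreasing.

We set $\Phi(c)=\xi(1)$. Rescaling time gives $\xi(s)=\Phi(sc)$.

**Lemma 6.** Suppose that $S$ is a polytope with $n_S$ nonempty faces. For every $c$, the half-line $[0,\infty)$ splits into at most $n_S$ intervals on which $t(s)$ is constant. On an interval with value $t$,
$$|t|\le|c|,\qquad \xi(s)\in\operatorname*{argmin}_S\langle c-t,\cdot\rangle.$$
The map $\Phi$ is semialgebraic.

*Proof.* The displayed properties follow from the definition of $t(s)$. The cone $N_S$ takes at most $n_S$ values on $S$, so $t$ takes at most $n_S$ values. By right-continuity, $t$ is constant immediately to the right of each time.

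The level sets of $|t|$ are at most $n_S$ intervals. Take $s_1<s_2$ in one of them, and let $s_3$ be the supremum of all $s$ such that $t=t(s_1)$ on $[s_1,s]$. Suppose that $s_3\le s_2$. The graph of $N_S$ is closed, so $t(s_1)\in c+N_S(\xi(s_3))$. This vector has the minimal norm $|t(s_3)|$ and hence equals $t(s_3)$. The constant stretch then extends beyond $s_3$, a contradiction. So $t$ is constant on each level set of $|t|$.

Consequently, $\Phi(c)=x$ holds exactly when there are times $0=s_0\le\dots\le s_{n_S}=1$, vectors $t_i$ and points $\xi_0=\bar x,\dots,\xi_{n_S}=x$ with
$$\xi_i=\xi_{i-1}-(s_i-s_{i-1})t_i,\qquad \xi_{i-1},\xi_i\in\operatorname*{argmin}_S\langle c-t_i,\cdot\rangle.$$
Indeed, every such polygon solves (12). The Tarski–Seidenberg theorem now shows that $\Phi$ is semialgebraic. ∎

The speeds on different pieces of (12) can have arbitrarily large ratios, so some pieces last far longer than $1/|h|$. An error of size $o(|h|)$ per iteration is therefore not good enough. We will instead place each piece near the exact solution set of a tilted problem.

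For this we use Hoffman's bound [18]. For every matrix $G$ there is a constant $C_G$ such that
$$\operatorname{dist}(x,\{x':Gx'\le b\})\le C_G|(Gx-b)_+|$$
for all $x$, and all $b$ for which the set is nonempty.

**Lemma 7.** Under Assumption 2, $S$ and $U$ are polytopes. If $\varepsilon=|h|+|t|$ is small and $\xi\in\operatorname{argmin}_S\langle c(h)-t,\cdot\rangle$, then
$$\operatorname{dist}(\xi,S(\Lambda+h,t))+\operatorname{dist}(\bar u,U(\Lambda+h,t))\le C(\omega(\varepsilon)+\varepsilon).$$

*Proof.* By (5),
$$S=\{x:Bx\in\partial\Psi_\Lambda^*(\bar u)\},\qquad U=\{u\in\partial\Psi_\Lambda(B\bar x):B^\top u=0\}.$$
Subdifferentials of separable functions and of their conjugates are products of closed intervals. If $d$ is not separable, then $\partial d^*(\bar p)$ and $\partial d(A\bar x)$ are singletons, so $Ax$ is constant on $S$ and $p$ is constant on $U$. In either case $S$ and $U$ are polyhedra, and they are bounded by Lemma 5.

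Let $[\alpha,\alpha']$ denote the smallest coordinate box containing two vectors. For separable convex $\psi$ and $\tilde\alpha\in[\alpha,\alpha']$, convexity in each coordinate gives
$$\psi(\tilde\alpha)+\psi(\alpha+\alpha'-\tilde\alpha)\le\psi(\alpha)+\psi(\alpha').\tag{13}$$

*Primal estimate.* Take $x'\in S(\Lambda+h,t)$ and consider the linear system
$$\tilde x\in S,\qquad B\tilde x\in[B\xi,Bx'].$$
Its matrix is fixed, it is solved by $\xi$, and $x'$ violates it by at most $C\omega(\varepsilon)$. Hoffman's bound gives a solution with $|\tilde x-x'|\le C\omega(\varepsilon)$.

Put $x''=\xi+x'-\tilde x$ and $\hat J=J_{\Lambda+h}-\langle t,\cdot\rangle$. By (13),
$$\hat J(\tilde x)+\hat J(x'')\le\hat J(\xi)+\hat J(x').$$
A non-separable $d$ contributes equally to both sides, because then $A\tilde x=A\xi$ and $Ax''=Ax'$. By (11) and the choice of $\xi$, we have $\hat J(\xi)\le\hat J(\tilde x)<\infty$. Hence $x''\in S(\Lambda+h,t)$, and $|x''-\xi|=|x'-\tilde x|\le C\omega(\varepsilon)$.

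*Dual estimate.* Take $u'\in U(\Lambda+h,t)$ and consider
$$\tilde u\in U,\qquad \tilde u\in[\bar u,u'],\qquad |\bar q_j+q_j'-\tilde q_j|\le\Lambda_j+h_j\ \text{ for all }j.$$
This linear system also has a fixed matrix. It is solved by $\bar u$, and $u'$ violates it by at most $C(\omega(\varepsilon)+\varepsilon)$. Choose a solution with $|\tilde u-u'|\le C(\omega(\varepsilon)+\varepsilon)$.

The point $u''=\bar u+u'-\tilde u$ is feasible for the dual problem at $(\Lambda+h,t)$. For $\psi(u)=d^*(p)+g^*(a)$, inequality (13) gives
$$\psi(\tilde u)+\psi(u'')\le\psi(\bar u)+\psi(u').$$
In the non-separable case we use $\tilde p=\bar p$ and $p''=p'$. Since $\psi(\tilde u)=\psi(\bar u)<\infty$, it follows that $u''\in U(\Lambda+h,t)$. Finally, $|u''-\bar u|=|u'-\tilde u|$. ∎

**Proposition 8.** Under Assumption 2, for all small $h$ and all $1\le k_0\le T$,
$$\big|S^T(\Lambda+h)-\Phi(\tau Tc(h))\big|\le C\big(\|v_{k_0}(\Lambda)-\bar v\|+k_0|h|+\omega(C|h|)\big).\tag{14}$$
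In particular, (4) holds. If $d$ and $g$ are piecewise linear-quadratic, the left side is at most $C(\varrho^T+|h|\log(1/|h|))$ for some $\varrho\in(0,1)$.

*Proof.* Let $\xi$ solve (12) with $c=c(h)$. Put
$$\xi_k=\xi(\tau k),\qquad e_k=\|v_k(\Lambda+h)-V(\xi_k,\bar u)\|,\qquad \delta=|h|+\omega(|h|+|c(h)|).$$

*One step.* The state $V(\xi_k,\bar u)$ is fixed by $F_\Lambda$, and $|\xi_{k+1}-\xi_k|\le C|h|$. Lemma 4(i) and (ii) give
$$e_{k+1}\le e_k+C|h|.\tag{15}$$

*One piece of the flow.* Let $k<k'$ be such that $\tau k$ and $\tau k'$ lie in the same interval of Lemma 6, with value $t$. We claim that, however large $k'-k$ is,
$$e_{k'}\le e_k+C\delta.\tag{16}$$
Lemma 7 provides $x^{(k)},x^{(k')}\in S(\Lambda+h,t)$ and $u\in U(\Lambda+h,t)$ within $C\delta$ of $\xi_k$, $\xi_{k'}$ and $\bar u$, respectively. Define $x^{(i)}$ for $k\le i\le k'$ by linear interpolation. These points lie in the convex set $S(\Lambda+h,t)$. Since $\xi_{i+1}=\xi_i-\tau t$ on this piece,
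$$|x^{(i)}-\xi_i|\le C\delta,\qquad |x^{(i+1)}-x^{(i)}+\tau t|\le\frac{C\delta}{k'-k}.$$
For $k\le i\le k'-2$, nonexpansiveness and (9) at $x^{(i+1)}$ yield
$$\begin{aligned}\|F_{\Lambda+h}V(x^{(i)},u)-V(x^{(i+1)},u)\|&\le C|x^{(i)}-x^{(i+1)}-\tau t|+C|x^{(i+1)}-\tau t-x^{(i+2)}|\\&\le\frac{C\delta}{k'-k}.\end{aligned}$$
As $F_{\Lambda+h}$ is nonexpansive, these errors at most add up:
$$\|v_{k'-1}(\Lambda+h)-V(x^{(k'-1)},u)\|\le\|v_k(\Lambda+h)-V(x^{(k)},u)\|+C\delta.$$
Thus $e_{k'-1}\le e_k+C\delta$, and (15) gives (16).

*All pieces.* The integers from $k_0$ to $T$ form at most $n_S$ such blocks, joined by single steps. Hence $e_T\le e_{k_0}+C\delta$. Lemma 4(ii) gives $e_{k_0}\le\|v_{k_0}(\Lambda)-\bar v\|+Ck_0|h|$. Applying $\pi$ proves (14). To obtain (4), choose first $k_0$ large and then $h$ small.

*The rate.* Convex piecewise linear-quadratic functions have piecewise polyhedral subdifferentials [19, Proposition 12.30]. So the solution map of (5), for weights at least $\Lambda/2$, and the map $(I-F_\Lambda)^{-1}$ have graphs that are finite unions of polyhedra. Such maps are locally upper Lipschitz at every point [20]. This gives $\omega(\varepsilon)\le C\varepsilon$ and, for large $k$,
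$$\operatorname{dist}(v_k(\Lambda),\operatorname{Fix}F_\Lambda)\le C\|v_k(\Lambda)-v_{k+1}(\Lambda)\|.$$
By Lemma 4(i), this distance decays geometrically, and $\|v_k(\Lambda)-\bar v\|$ is at most twice the distance. So $\|v_k(\Lambda)-\bar v\|\le C\varrho^k$. Take $k_0=\min\{T,\lceil\log|h|/\log\varrho\rceil\}$ in (14), or $k_0=T$ if $h=0$. ∎

Without Assumption 2, we can still follow straight paths on the time scale $1/|h|$.

**Proposition 9.** Let $x^\dagger\in S$. If $h_T=O(1/T)$ and $\tau Tc(h_T)\to\bar x-x^\dagger$, then $S^T(\Lambda+h_T)\to x^\dagger$.

*Proof.* Put $e=x^\dagger-\bar x$ and $x^{(k)}=\bar x+ke/T\in S$ for $0\le k\le T$. Let $t_T=\tilde c(h_T)$, and obtain $u_T$ from $\bar u$ by multiplying each $\bar q_j$ by $1+h_{T,j}/\Lambda_j$. For every $x\in S$, the pair $(x,u_T)$ solves (5) for $(\Lambda+h_T,t_T)$. Define
$$D_k=v_k(\Lambda+h_T)-V(x^{(k)},u_T),\qquad \zeta=H^{-1}(t_T,0)+(e/T,0)=O(1/T).$$
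By (8), $F_{\Lambda+h_T}$ maps $V(x^{(k)},u_T)+\zeta$ to $V(x^{(k+1)},u_T)$. Nonexpansiveness gives
$$\|D_{k+1}\|^2\le\|D_k-\zeta\|^2=\|D_k\|^2-2\langle H\zeta,D_k\rangle+O(T^{-2}).\tag{17}$$

Let $k_0=\lceil\sqrt T\rceil$. By Lemma 5(ii), uniformly for $k_0\le k<T$,
$$D_k=\big(x-x^{(k)},\,y(u)-y(\bar u)\big)+o(1)$$
for some $(x,u)\in S\times U$ depending on $k$ and $T$. For PD3O we have used that $p=\bar p$ on $U$, as $d$ is differentiable.

Now $TH\zeta=(Tt_T+e/\tau,-Ke)$. Since $x-x^{(k)}\in E$,
$$\langle Tt_T+e/\tau,x-x^{(k)}\rangle=\langle Tc(h_T)+e/\tau,x-x^{(k)}\rangle=o(1).$$
Both $y(u)$ and $y(\bar u)$ are subgradients of $f_\Lambda$ at $Kx^\dagger$ and at $K\bar x$. Each therefore has inner product $f_\Lambda(Kx^\dagger)-f_\Lambda(K\bar x)$ with $Ke$. It follows that $\langle H\zeta,D_k\rangle=o(1/T)$ uniformly.

Lemma 4(ii) gives $D_{k_0}\to0$. Summing (17) yields $D_T\to0$, and we apply $\pi$. ∎

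### 4.3 The Γ-Limit

For given $\Theta$, form $E$, $c$ and $\Phi$ for each training pair at its map $\mathrm{NET}_\Theta(x_0^i)$. Denote their products by $\mathbf E_\Theta$, $\mathbf c_\Theta$ and $\mathbf\Phi_\Theta$. The lower and upper Γ-limits [21] are
$$\mathcal L^-(\Theta)=\lim_{\delta\downarrow0}\liminf_{T\to\infty}\inf_{|\Theta'-\Theta|\le\delta}\mathcal L^T(\Theta'),\qquad \mathcal L^+(\Theta)=\lim_{\delta\downarrow0}\limsup_{T\to\infty}\inf_{|\Theta'-\Theta|\le\delta}\mathcal L^T(\Theta').$$

We call $\Theta$ *regular* if it lies on a $C^1$ submanifold $\mathcal C\subset\mathbb R^\ell$ with two properties:

- on $\mathcal C$, the penalty $r$ is finite and continuous, and $\Theta'\mapsto\mathbf\Lambda_{\Theta'}$ is $C^1$;
- the differential at $\Theta$ of $\mathcal C\ni\Theta'\mapsto\mathbf c_\Theta(\mathbf\Lambda_{\Theta'})$ is onto $\mathbf E_\Theta$.

If $r(\Theta)<\infty$ and the reconstructions at $\Theta$ are unique, then $\Theta$ is regular with $\mathcal C=\{\Theta\}$. Part (b) below therefore contains [1, Theorem 7].

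**Theorem 10.** Let Assumption 1 hold, and let the solver be PDHG or PD3O.

**(a)** Suppose that Assumption 2 holds and that $r$ and $\Theta\mapsto\mathbf\Lambda_\Theta$ are definable. Then $\mathcal L^T$ Γ-converges on $\mathbb R^\ell$ to
$$\mathcal L^\infty(\Theta)=\lim_{\delta\downarrow0}\ \lim_{s\to\infty}\ \inf_{|\Theta'-\Theta|\le\delta}\Big\{\bar l\Big(\mathbf\Phi_\Theta\big(s\,\mathbf c_\Theta(\mathbf\Lambda_{\Theta'}-\mathbf\Lambda_\Theta)\big)\Big)+r(\Theta')\Big\}.\tag{18}$$

**(b)** With no further assumption, $\mathcal L^*\le\mathcal L^-$. If $\Theta$ is regular or $r(\Theta)=\infty$, then $\mathcal L^-(\Theta)=\mathcal L^+(\Theta)=\mathcal L^*(\Theta)$.

**(c)** Suppose that the network, $r$, $g$ and the fidelities are definable, that the fidelities are strictly convex on their domains, and that $\ker A\cap\ker\nabla=\{0\}$. Replace $\mathbf\Lambda_\Theta$ by $\mathbf\Lambda_\Theta+\mathbf b$ in (2) and (3). For almost every $\mathbf b\in(0,\infty)^{NM}$, all points of $\operatorname{dom}r$ are regular, and $\mathcal L^T$ Γ-converges to $\mathcal L^*$ on $\mathbb R^\ell$.

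*Proof.* (a) Fix $\Theta$ and let $\mathcal G_\delta(s)$ be the infimum in (18). The function $\bar l$ is uniformly continuous near the compact set $\mathbf S^*(\mathbf\Lambda_\Theta)$. Let $\eta>0$. By Proposition 8 and continuity of the network, there are $\delta_0$ and $T_0$ such that
$$\mathcal G_\delta(\tau T)-\eta\le\inf_{|\Theta'-\Theta|\le\delta}\mathcal L^T(\Theta')\le\mathcal G_\delta(\tau T)+\eta\qquad(\delta\le\delta_0,\ T\ge T_0).$$
It remains to show that $\mathcal G_\delta(s)$ has a limit as $s\to\infty$. The outer limit in (18) then exists by monotonicity.

If $r=\infty$ on the ball, there is nothing to prove. Otherwise $\mathcal G_\delta$ is bounded, since $r$ is bounded below on the ball. If $\bar l$ is a polynomial, Lemma 6 shows that $\mathcal G_\delta$ is definable, so the limit exists. A general $\bar l$ is a uniform limit of polynomials on $\mathbf S^*(\mathbf\Lambda_\Theta)$, which contains the range of $\mathbf\Phi_\Theta$. The corresponding infima converge to $\mathcal G_\delta$ uniformly in $s$, so the limit exists in this case too.

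(b) Let $\Theta_T\to\Theta$. By Lemma 5(ii), the distance from $\mathbf S^T(\mathbf\Lambda_{\Theta_T})$ to $\mathbf S^*(\mathbf\Lambda_\Theta)$ tends to zero. Assumption 1(iii) gives $\liminf_T\mathcal L^T(\Theta_T)\ge\mathcal L^*(\Theta)$. This proves the first claim and settles the case $r(\Theta)=\infty$.

Let $\Theta$ be regular, and let $\mathbf x^\dagger$ attain the minimum in (3). Choose a $C^1$ curve $\vartheta$ in $\mathcal C$ with $\vartheta(0)=\Theta$ and
$$\frac{d}{ds}\Big|_{s=0}\mathbf c_\Theta(\mathbf\Lambda_{\vartheta(s)})=\frac{\bar{\mathbf x}-\mathbf x^\dagger}{\tau}.$$
For $\Theta_T=\vartheta(1/T)$, Proposition 9 gives $\mathbf S^T(\mathbf\Lambda_{\Theta_T})\to\mathbf x^\dagger$. Also $r(\Theta_T)\to r(\Theta)$. Hence $\mathcal L^+(\Theta)\le\mathcal L^*(\Theta)$.

(c) We first check that every map $c$ is onto $E$. Let $e\in E$ be orthogonal to its range. Then $\langle\bar q_j,(\nabla e)_j\rangle=0$ for all $j$. By (10), $(\nabla e)_j$ is a multiple of $\bar q_j$, so $\nabla e=0$. Strict convexity gives $Ae=0$, and therefore $e=0$.

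The rest is a parametric transversality argument. The value function $\nu(\mathbf\Lambda)=\sum_i\min J^i_{\Lambda^i}$ is definable. Split $(0,\infty)^{NM}$ into finitely many $C^{\ell+1}$ submanifolds $\mathcal D$ on which $\nu$ is $C^{\ell+1}$.

Let $\mathbf\Lambda\in\mathcal D$ and $\mathbf x\in\mathbf S^*(\mathbf\Lambda)$. The affine function $\mathbf\Lambda'\mapsto\sum_iJ^i_{\Lambda'^i}(x^i)$ majorizes $\nu$ and touches it at $\mathbf\Lambda$. For every $\mathbf h$ tangent to $\mathcal D$ at $\mathbf\Lambda$, it follows that
$$\sum_{i,j}h_j^i|(\nabla x^i)_j|=D(\nu|_{\mathcal D})(\mathbf\Lambda)\,\mathbf h.$$
The right side does not depend on $\mathbf x$. By (11), the map $\mathbf c$ formed at $\mathbf\Lambda$ vanishes on the tangent space of $\mathcal D$.

Next, split $\operatorname{dom}r$ into finitely many $C^{\ell+1}$ submanifolds $\mathcal C$ on which $r$ and the network are $C^{\ell+1}$. By Sard's theorem, almost every $\mathbf b$ is a regular value of all the maps
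$$\mathcal C\times\mathcal D\to\mathbb R^{NM},\qquad(\Theta,\mathbf\Lambda)\mapsto\mathbf\Lambda-\mathbf\Lambda_\Theta.$$
Fix such a $\mathbf b$, and let $\Theta\in\mathcal C$ with $\mathbf\Lambda_\Theta+\mathbf b\in\mathcal D$. The tangent space of $\mathcal D$ and the range of the network's differential along $\mathcal C$ together span $\mathbb R^{NM}$. The surjection $\mathbf c$ vanishes on the first space, so it maps the second onto $\mathbf E$. Thus $\Theta$ is regular, and (b) applies. ∎

**Corollary 11 (Consistency).** Let $\mathcal L^T(\Theta_T)\le\inf\mathcal L^T+\epsilon_T$ with $\epsilon_T\to0$.

(i) In the setting of Theorem 10(a), every accumulation point $\Theta$ of $(\Theta_T)$ minimizes $\mathcal L^\infty$, and $\mathcal L^\infty(\Theta)=\limsup_T\mathcal L^T(\Theta_T)$.

(ii) Suppose that $\inf\mathcal L^*$ equals the infimum over the regular points, as in Theorem 10(c). Then every accumulation point of $(\Theta_T,\mathbf S^T(\mathbf\Lambda_{\Theta_T}))$ minimizes $\bar l(\mathbf x)+r(\Theta)$ subject to $\mathbf x\in\mathbf S^*(\mathbf\Lambda_\Theta)$.

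*Proof.* Part (i) holds for every Γ-convergent sequence [21, Corollary 7.20]. In (ii), Theorem 10(b) gives $\limsup_T\mathcal L^T(\Theta_T)\le\inf\mathcal L^*$. An accumulation point is feasible by Lemma 5(ii). Its objective value is at most $\inf\mathcal L^*$ by Assumption 1(iii). ∎

## 5 Applications

### 5.1 Undersampled MRI Reconstruction

Here $d=\frac12|\cdot-z|^2$ and $g=0$. With Remark 3, Theorem 10(a) and the rate in Proposition 8 apply to every sampling pattern and any number of coils. Sharing weights between directions, or between real and imaginary parts, is allowed. It is simply part of the map $\Theta\mapsto\mathbf\Lambda_\Theta$.

### 5.2 Low-Dose Computerized Tomography

In [1, Section 5.5], $g$ is the indicator of the non-negative orthant and $A\ne0$ has non-negative entries. Up to a constant,
$$d(p)=N_0\sum_{i=1}^m\big(e^{-\mu p_i}+\mu e^{-\mu z_i}p_i\big),\qquad N_0,\mu>0.$$
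This fidelity is separable, definable, coercive and strictly convex. Nonzero constant images are not in $\ker A$, so $\ker A\cap\ker\nabla=\{0\}$ and $J_\Lambda$ is coercive.

To obtain a Lipschitz gradient, replace $e^{-\mu p_i}$ by $1-\mu p_i+\mu^2p_i^2/2$ for $p_i<0$. This preserves the properties above and gives $\beta=N_0\mu^2|A|^2$. It changes neither $J_\Lambda$ nor $F_\Lambda$, since $\pi(v)\ge0$. We may keep the original first state $v_1(\Lambda)$, because the proofs use only that it is Lipschitz in $\Lambda$.

All parts of Theorem 10 therefore apply to unrolled PD3O with the step sizes of Assumption 1(ii), for any number of projection angles.

### 5.3 Inpainting of a Single Pixel

**Problem formulation.** Let $n=3$, let $A$ observe the two outer pixels, and let $\nabla$ take the two forward differences. We use PDHG with $g=0$, $d=\frac12|\cdot-(-2,2)|^2$ and $x_0=(-2,0,2)$. Let $l$ be the squared distance, $r(\theta)=\theta^2$ and $\Lambda_\theta=(e^\theta,1)$. Then
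$$S^*(\Lambda_\theta)=\begin{cases}\{(-1,-1,1)\},&\theta>0,\\ \{(-1,\alpha,1):|\alpha|\le1\},&\theta=0,\\ \{(e^\theta-2,\,2-e^\theta,\,2-e^\theta)\},&\theta<0.\end{cases}$$
At $\theta=0$, the iterates are invariant under reversing the pixels and changing sign. Hence $\bar x=(-1,0,1)$. Also $c(h)=(0,h_1-h_2,0)$. Estimate (4) becomes
$$S^T(\Lambda_\theta)=\Big(-1,\ \operatorname{clip}_{[-1,1]}\big(\tau T(1-e^\theta)\big),\ 1\Big)+o(1)\qquad(T\to\infty,\ \theta\to0).\tag{19}$$

**The Γ-limit differs from both natural candidates.** Take two training pairs with these data and with ground truths $(-1,0,1)$ and $(-1,1,1)$. A common reconstruction $(-1,\alpha,1)$ has average loss $(\alpha-\frac12)^2+\frac14$. Hence
$$\mathcal L^*(0)=0,\qquad \mathcal L^\infty(0)=\tfrac14,\qquad \lim_T\mathcal L^T(0)=\tfrac12.$$
For $\theta\ne0$, all three functionals coincide and exceed $\frac12$. So $\mathcal L^\infty$ differs from $\mathcal L^*$, from the pointwise limit, and from the lower semicontinuous envelope of the pointwise limit. In particular, injectivity cannot be deleted from [1, Theorem 7] without changing the limit.

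**The number of iterations at test time.** In the same example, $\mathcal L^T(\theta)\ge\theta^2$. By Corollary 11 and (19), minimizers of $\mathcal L^T$ satisfy $\theta_T\to0$ and $\tau T\theta_T\to-\frac12$. If the trained map is run for $T'\ge2T$ iterations, the middle pixel tends to $1$, and the limiting loss rises from $\frac14$ to $\frac12$. The loss caused by extra iterations thus need not vanish as the training depth grows. Related effects are discussed in [1, Section 5.6] and [22].

**Offsets do not remove non-uniqueness.** Take one training pair with ground truth $(-1,\frac12,1)$ and a small offset $(b_1,b_2)$. The two weights coincide when $e^\theta=1+b_2-b_1$, and there $\mathcal L^*=O(|b|^2)$. At every other $\theta$ we have $\mathcal L^*\ge(\frac12-b_2)^2$. So the minimizer is precisely the parameter at which the reconstruction is not unique.

**Definability cannot be omitted from Theorem 10(a).** Take the preceding training pair without offset, and a copy with a constant added to its data, initial image and ground truth. Give them the maps
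$$\big(e^{\theta\cos\log|\theta|},1\big)\qquad\text{and}\qquad\big(e^{\theta\sin\log|\theta|},1\big),$$
extended continuously to $\theta=0$. By (19), the loss tends to zero along $\theta_T\to0$ exactly when
$$\tau T\theta_T\big(\cos\log|\theta_T|,\ \sin\log|\theta_T|\big)\to\big(-\tfrac12,-\tfrac12\big).$$
This can be achieved along a sequence of integers $T$ if and only if $\log(\sqrt2\,\tau T)\to-\pi/4$ modulo $\pi$. Some subsequence has this property, but the full sequence does not. Hence $\mathcal L^-(0)=0<\mathcal L^+(0)$, and no Γ-limit exists.

## 6 Conclusion

For anisotropic TV and standard networks, the unrolled training functionals Γ-converge without injectivity or strong convexity. When reconstructions are not unique, training can exploit a slow drift of the solver along the solution set. Formula (18) accounts for this effect exactly, and it reduces to the bilevel functional at regular parameters.

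Some limitations remain. For isotropic TV, we have not established the existence of the Γ-limit at non-regular parameters. The constants in Proposition 8 depend on $\Lambda$ and on the geometry of the solution set, and they may be large. Finally, as in [1], the analysis uses fixed step sizes and concerns approximate global minimizers rather than stationary points.
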